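# Optimal error probabilities and least favourable paths in a stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A price $X$ with hidden volatility $v_t=v_0+\sqrt\theta\,W_t$ is observed at times $i/n$, $i=0,\dots,n$. The optimal rate for estimating $\theta$ is $n^{-1/4}$, which suggests that an error of size $h$ can be made to have probability $\exp(-c\sqrt n\,h^2)$. We prove that this is impossible. For every bounded $h\gg n^{-1/4}$, the best error probability has logarithm of order $-(nh^4)^{1/3}$, and we find the exact constant. The constant is the minimal action of a Kepler problem. When the optimal test between two values of $\theta$ fails, the rescaled volatility follows an arc of a cycloid. The results extend to the Heston and 3/2 models, with an action that accounts for mean reversion. For log-normal volatility, the speed $n^{1/3}$ is replaced by $n^{1/2}$.

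*MSC:* 62M05; 62C20; 60F10

*Keywords:* Stochastic volatility; High frequency data; Chernoff information; Large deviations; Kepler action

## 1. Introduction and main results

The diffusion parameter of a hidden volatility can be estimated from $n$ prices on a fixed interval at the rate $n^{-1/4}$ (Gloter, 2000), and no faster (Hoffmann, 2002). Later work gave central limit theorems (Vetter, 2015; Li et al., 2022) and minimax rates under rough volatility (Chong et al., 2024) or jumps (Liu, 2026). These results concern errors whose probability stays of order one.

Hoffmann obtained his lower bound by treating the volatility path as a parameter with the Wiener measure as its prior. He confined that path to a fixed strip, which is enough for the rate. We ask which paths actually cause the errors, and how small the probability of an error can be made. These paths turn out to leave every strip. To hide a fixed change in $\theta$, the volatility climbs to a height of order $n^{1/6}$ along a deterministic curve.

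Error exponents go back to Chernoff (1952), and Puhalskii and Spokoiny (1998) developed their minimax theory. Fuh et al. (2021) study Rényi divergences of ergodic hidden Markov models with a fixed transition kernel, where the speed is $n$. Kanaya and Otsu (2012) obtain large deviations for the realized volatility statistic. We know of no earlier result on optimal error exponents for the volatility of volatility, even as to their order.

Several ingredients are borrowed. Locally, our experiment resembles the noisy diffusion of Gloter and Jacod (2001), and we use blockwise spectral statistics in the manner of Reiß (2011). We pass from tests to an estimator as in Le Cam (1973) and Birgé (1983). The minimizing property of Kepler orbits is classical (Gordon, 1977), as are the covering and tilting arguments of Section 3 (Dembo and Zeitouni, 1998).

### 1.1. Statistical setting

The data are $X^n=(X_{i/n},\ i=0,\dots,n)$, where

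$$X_t=x_0+\int_0^t v_s\,\mathrm dB_s,\qquad v_t=Y_t^q,\qquad Y_t=\sqrt{Z_t},\tag{1}$$

$$\mathrm dZ_t=(a(\theta)-2\kappa Z_t)\,\mathrm dt+2\sqrt{\theta Z_t}\,\mathrm dW_t,\qquad Y_0=y_0,\tag{2}$$

and $B,W$ are independent Brownian motions. We write $\mathbf P_\theta$ for the law of $(X,Y)$ and $P^n_\theta$ for that of $X^n$.

**Assumption A.** A1. The parameter set is $\Theta=[\theta_-,\theta_+]$, with $0<\theta_-<\theta_+$. The numbers $q\ne0$, $\kappa\ge0$ and $y_0>0$ are fixed.

A2. We have $0<a_-\le a(\theta)\le a_+$. If $q<0$, then $a(\theta)\ge2\theta$, so that $Y$ stays positive.

The *fundamental case* $v_t=v_0+\sqrt\theta\,W_t$ of Hoffmann (2002) corresponds to $q=1$, $\kappa=0$, $a(\theta)=\theta$, because the law of $X^n$ depends only on $v^2$.

#### 1.1.1. Main results

We measure the quality of an estimator by the probability of a relative error larger than $h$. The minimax risk is

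$$\mathbf R_n(h)=\inf_{\hat\theta}\sup_{\theta\in\Theta}P^n_\theta\{|\log(\hat\theta/\theta)|>h\}.$$

Let $\mathscr C_+$ be the space of non-negative continuous functions on $[0,1]$, with the uniform norm. Put

$$A_\kappa=\min_\psi\int_0^1\Big\{\frac12(\dot\psi+\kappa\psi)^2+\frac1\psi\Big\}\,\mathrm dt,\tag{3}$$

the minimum being over absolutely continuous $\psi\in\mathscr C_+$ with $\psi(0)=0$. By Lemma 2 below there is a unique minimizer $\psi_\kappa$. For $\kappa=0$ it is the radial Kepler orbit

$$t=\frac{\omega-\sin\omega}{\pi},\quad \psi_0(t)=\frac{1-\cos\omega}{\pi^{2/3}},\quad0\le\omega\le\pi,\qquad\text{and}\quad A_0=\frac32\pi^{2/3}.\tag{4}$$

Define

$$D(h)=\max_{x>0}\Big\{x^2-\frac{x+x^3}{2\cosh(h/2)}\Big\},\qquad C(h)=A_\kappa\Big(\frac{q^2D(h)^2}2\Big)^{1/3}.$$

The function $D$ is continuous and increasing, and $D(h)\sim h^2/8$ as $h\to0$.

**Theorem 1.** *Suppose that Assumption A holds, that $n^{1/4}h_n\to\infty$, and that $\limsup h_n<\frac12\log(\theta_+/\theta_-)$. Then*

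$$-\log\mathbf R_n(h_n)\sim n^{1/3}C(h_n).$$

Theorem 1 rests on the solution of the two-point problem. Take $\theta_{0,n}<\theta_{1,n}$ in $\Theta$, write $P^n_i=P^n_{\theta_{i,n}}$, and set, for $0<\alpha<1$,

$$H_n(\alpha)=\int(\mathrm dP^n_0)^\alpha(\mathrm dP^n_1)^{1-\alpha},\qquad\mathbf B_n=\frac12\int \mathrm dP^n_0\wedge\mathrm dP^n_1.$$

These are the Hellinger transform and the Bayes error. With $\bar\theta_n=(1-\alpha)\theta_{0,n}+\alpha\theta_{1,n}$, put

$$c_n(\alpha)=\frac{|q|}{\sqrt2}\Big(\sqrt{\bar\theta_n}-(1-\alpha)\sqrt{\theta_{0,n}}-\alpha\sqrt{\theta_{1,n}}\Big),\qquad\tau_n(\alpha)=\frac{\theta_{0,n}\theta_{1,n}}{\bar\theta_n}.$$

**Theorem 2.** *Suppose that Assumption A holds and that $h_n=\frac12\log(\theta_{1,n}/\theta_{0,n})$ satisfies $n^{1/4}h_n\to\infty$.*

(i) *For each $\alpha\in(0,1)$, $\ -\log H_n(\alpha)\sim A_\kappa\big(nc_n(\alpha)^2/\tau_n(\alpha)\big)^{1/3}$.*

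(ii) *We have $-\log\mathbf B_n\sim n^{1/3}C(h_n)$.*

(iii) *Let $\alpha_n$ maximize $c_n^2/\tau_n$, and give the two hypotheses equal prior weight. Conditionally on a wrong decision by the likelihood ratio test,*

$$\big(\sqrt n\,c_n(\alpha_n)\tau_n(\alpha_n)\big)^{-1/3}\,Y\longrightarrow\psi_\kappa\quad\text{in probability in }\mathscr C_+.$$

We add three remarks. First, in the fundamental case and for $n^{-1/4}\ll h\ll1$, Theorem 1 reads

$$\mathbf R_n(h)=\exp\Big\{-\Big(\frac38+\mathrm o(1)\Big)\Big(\frac{\pi^2nh^4}2\Big)^{1/3}\Big\}.$$

Hence no estimator has uniformly sub-Gaussian errors at the scale $n^{-1/4}$.

Second, let $\epsilon\to0$ with $\log(1/\epsilon)=\mathrm o(n^{1/3})$. In the same case, the shortest fixed-width confidence interval for $\log\theta$ of level $1-\epsilon$ has half-width equivalent to

$$\Big(\frac{1024}{27\pi^2}\Big)^{1/4}n^{-1/4}\big(\log(1/\epsilon)\big)^{3/4}.$$

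Third, the exponent does not involve $y_0$ or $a$, but it does involve $\kappa$. This is why we specify the drifts. Leverage is not treated here.

#### 1.1.2. The models of mathematical finance

The diffusion coefficient of $v$ in (1) is $|q|\sqrt\theta\,v^{1-1/q}$, so every elasticity other than 1 occurs. The choice $q=1$ is the uncorrelated model of Heston (1993), with or without the Feller condition, and $q=-1$ is the 3/2 model. Elasticity 1 is the log-normal model, which is the other example in Hoffmann (2002). It has the same rate $n^{-1/4}$ but much smaller error probabilities.

**Proposition 1.** *Let $v_t=v_0\exp(\sqrt\theta\,W_t-\theta t/2)$ with $v_0>0$, and fix $0<\theta_0<\theta_1$. Then*

$$-\log\mathbf B_n\sim\sqrt n\,\frac{(\sqrt{\theta_1}-\sqrt{\theta_0})^2}{4\sqrt2\,(\sqrt{\theta_0}+\sqrt{\theta_1})}.$$

### 1.2. Sketch of the proofs

This subsection is informal, and takes the two hypotheses to be fixed.

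*Step 1: information at a given level.* While $Y$ is near $y$, the squared increments show it through white noise of size about $y/\sqrt n$. The Hellinger transform then decays at the rate $c_n\sqrt n/y$ per unit time.

*Step 2: escape.* Reaching the level $y$ has probability about $\exp(-\text{const}\cdot y^2)$. The costs $y^2$ and $\sqrt n/y$ balance at $y=n^{1/6}$. They are the kinetic and potential terms of (3).

*Step 3: bracketing.* A global Gaussian approximation in total variation says nothing about such small probabilities. We therefore approximate only on blocks that carry a bounded amount of information (Section 2), and multiply the resulting inequalities (Section 3). Revealing $Y$ on a grid bounds $H_n$ from below, and a cosine statistic bounds it from above. The two bounds involve the same Gaussian spectrum, so the constants match.

## 2. The experiment on one block

### 2.1. Preliminaries

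It suffices to prove Theorem 2 along subsequences. We therefore assume that $\theta_{i,n}\to\theta_i$, and distinguish a fixed and a moderate regime:

- (F) $\theta_0<\theta_1$, in which case we put $k=1$;
- (M) $\theta_0=\theta_1$, in which case we put $k=\lceil h_n^{-2}\rceil$.

In both regimes $kh_n^2$ is bounded by a constant depending only on $\Theta$. Set

$$N=(n/k^2)^{1/3}\to\infty,\qquad U=Y/\sqrt N.$$

Uniformly in $\alpha$, the functions $kc_n$ and $\tau_n$ converge to limits $c$ and $\tau$. In case (M), $c=\sqrt2|q|\alpha(1-\alpha)\sqrt{\theta_0}/4$ and $\tau=\theta_0$.

Fix $\alpha\in(0,1)$ and put $w_0=1-\alpha$, $w_1=-\alpha$, $\bar\theta=\lim\bar\theta_n$. A sequence $\vartheta_n\in\Theta$ is *of type $i$* if $\vartheta_n=\theta_{i,n}+\mathrm o(h_n)$. All statements below also hold along subsequences.

For absolutely continuous $\phi\in\mathscr C_+$ with $\phi(0)=0$, let

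$$I(\phi)=\int_0^1\Big\{\frac{(\dot\phi+\kappa\phi)^2}{2\tau}+\frac c\phi\Big\}\,\mathrm dt,$$

and let $I=\infty$ elsewhere. The substitution $\phi=(c\tau)^{1/3}\psi$ gives

$$\Lambda(\alpha):=\inf I=A_\kappa(c^2/\tau)^{1/3}.$$

For $M>0$ and $p\in C^1[0,1]$, define a continuous functional on $\mathscr C_+$ by

$$\Phi_{p,M}(\phi)=p(1)\phi(1)-\int_0^1\{\dot p\,\phi+\mathscr H_M(\phi,p)\}\,\mathrm dt,\qquad\mathscr H_M(u,p)=\frac{\tau p^2}2-\kappa up-\Big(M\wedge\frac cu\Big).$$

The next two lemmas are proved in the appendix.

**Lemma 1.** *The following hold uniformly in $\theta\in\Theta$.*

(i) *Let $Y$ start from $y$, with $y\sqrt t\le g_0$ and $16\kappa t\le1$. For $x$ larger than a constant depending on $g_0$,*
$$\mathbf P_\theta\Big\{\sup_{s\le t}|Y_s-y|\ge x\sqrt t\Big\}\le2\mathrm e^{-x^2/(128\theta_+)}.$$

(ii) *The variables $\sqrt t/Y_t$ are tight, uniformly in $t\in(0,1]$ and in the starting point.*

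(iii) *For every $R$ there is a compact $\mathscr K\subset\mathscr C_+$ with $\mathbf P_\theta\{U\notin\mathscr K\}\le\mathrm e^{-RN}$ for large $n$.*

**Lemma 2.** (i) *We have $I=\sup_{p,M}\Phi_{p,M}$.*

(ii) *The functional $I$ has compact level sets and a unique minimizer, and (4) holds.*

(iii) *The infimum of $I$ is unchanged if $\phi$ is required to be positive and $C^1$ on $(0,1]$ and equal to $t^{2/3}$ near 0.*

We next define the Gaussian quantities that govern a block. For $r\ne0$, let

$$V_j(\theta)=V_j(\theta,r)=1+\frac{r^2\theta}{\pi^2j^2},\qquad\Gamma_J(r)=\sum_{j=1}^J\Big(1-\frac1{V_j(\theta_0)}\Big)^2,$$

$$\mathscr E_J(r)=\begin{cases}\dfrac12\displaystyle\sum_{j=1}^J\log\frac{V_j(\bar\theta)}{V_j(\theta_0)^{1-\alpha}V_j(\theta_1)^\alpha}&\text{in case (F)},\\[3mm] \alpha(1-\alpha)\Gamma_J(r)&\text{in case (M)}.\end{cases}$$

In case (F), $\mathrm e^{-\mathscr E_J(r)}$ is the Hellinger transform of the two laws $\bigotimes_{j\le J}\mathbf N(0,V_j(\theta_i))$. In both cases $\mathscr E_J$ increases locally uniformly to $\mathscr E=\mathscr E_\infty$, and

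$$\mathscr E(\sqrt2qL)/L\to c\qquad(L\to\infty).\tag{5}$$

In case (F) this follows from $\prod_j(1+x^2/(\pi j)^2)=\sinh(x)/x$. In case (M) it follows from $\int_0^\infty(1+x^2)^{-2}\mathrm dx=\pi/4$.

We use three standard properties of Hellinger transforms, which remain valid on restriction to an observed event. They increase when data are discarded, they factorize along the transitions of a Markov chain, and they are uniformly continuous in total variation.

### 2.2. Regular blocks

A *block* consists of $k$ consecutive *cells* of $m$ increments each, and lasts a time $\Delta=km/n$. By the Markov property we place its origin at time 0, with $Y_0=y>0$. Let $x_{l\nu}$ be $\sqrt n$ times the $\nu$th increment of $X$ in cell $l$, and put

$$\xi_s=(Y_{s\Delta}-y)/\sqrt\Delta,\qquad0\le s\le1.$$

A sequence $(y,m)=(y_n,m_n)$ is *regular* if

$$\frac mk\to\infty,\qquad r_n:=\frac{\sqrt2qm}{y\sqrt n}\to r\in\mathbb R\setminus\{0\},\qquad g_n:=y\sqrt\Delta\to g<\infty.\tag{6}$$

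Put $\lambda_n=\sqrt{m/n}/y=r_n/(q\sqrt{2m})$. Then $\sqrt\Delta/y=\lambda_n\sqrt k\to0$, and so $\Delta\to0$.

Under any $\vartheta_n\in\Theta$, and while $Y>0$, the process $\xi$ has diffusion coefficient $\sqrt{\vartheta_n}$ and drift

$$\sqrt\Delta\,\Big\{\frac{a(\vartheta_n)-\vartheta_n}{2Y}-\kappa Y\Big\}.$$

As long as $|\xi|\le x$, this drift is $-\kappa g_n+\mathrm o(1)$, uniformly. Apply Girsanov's theorem up to the exit from $[-x,x]$, and then let $x\to\infty$. Up to $\mathrm o(1)$ in total variation, we may thus assume that

$$\xi_s=\sqrt{\vartheta_n}\,W_s-\kappa g_ns,\qquad x_{l\nu}=y^q\varepsilon_{l\nu}\Big(m\int_{(\nu-1)/m}^{\nu/m}\mathrm e^{f(z_l+\lambda_n\omega^l_s)}\,\mathrm ds\Big)^{1/2}.\tag{7}$$

Here the $\varepsilon_{l\nu}$ are independent standard normal variables, independent of $W$. The function $f$ is smooth, compactly supported and equal to $2q\log(1+z)$ for $|z|\le1/2$. Finally,

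$$z_l=\frac{\sqrt\Delta}y\,\xi_{(l-1)/k},\qquad\omega^l_s=\sqrt k\,\big(\xi_{(l-1+s)/k}-\xi_{(l-1)/k}\big)=\sqrt{\vartheta_n}\,W^l_s-\frac{\kappa g_n}{\sqrt k}\,s,$$

where the $W^l$ are independent Brownian motions. We work with (7) in the proofs of Lemmas 3 and 4.

### 2.3. Revealing the volatility on a grid

**Lemma 3.** *Along a regular sequence, let $Q_{i,n}$ be the law of $((x_{l\nu}),\xi_1)$ under $\theta_{i,n}$. If $\mu_n\to\mu$, then*

$$\liminf_n\int_{|\xi_1-\mu_n|\le1}(\mathrm dQ_{0,n})^\alpha(\mathrm dQ_{1,n})^{1-\alpha}\ge c_*\exp\Big\{-\mathscr E(r)-\frac{(|\mu+\kappa g|+1)^2}{2\tau}\Big\},$$

*where $c_*>0$ depends only on $\Theta$.*

**Proof.** Reveal $z_1,\dots,z_{k+1}$, which can only decrease the integral. Given these values, the cells are independent. Let $H^l$ be the conditional Hellinger transform of cell $l$. We first show that

$$-k\log H^l\to\mathscr E(r)\quad\text{whenever the revealed values }z_l,z_{l+1}\text{ tend to }0.\tag{8}$$

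(a) Put $\sigma=\sqrt\vartheta$. The argument of $f$ in (7) is $z(s)+\lambda_n\sigma b_s$, where $z(\cdot)$ is affine and known, and $b$ is a standard Brownian bridge. Divide each observation by the standard deviation it would have for $b=0$. Given $b$, the resulting variables are independent $\mathbf N(0,\mathrm e^{t_\nu})$, where $t_\nu=0$ at $\sigma=0$ and

$$\sqrt m\,|\partial_\sigma t_\nu|\le\text{const}\cdot\|b\|_\infty,\qquad\sqrt m\,\partial_\sigma t_\nu=\sqrt2\,r\,b_{\nu/m}+\mathrm o(1).\tag{9}$$

For each $b$, the $\mathrm o(1)$ is uniform in $\nu$ and in bounded $\sigma$. With respect to a standard normal sample $(\varepsilon_\nu)$, the conditional likelihood and score are

$$\mathscr L_n=\exp\Big(\frac12\sum_\nu\{(1-\mathrm e^{-t_\nu})\varepsilon_\nu^2-t_\nu\}\Big),\qquad\mathscr S_n=\frac12\sum_\nu\partial_\sigma t_\nu\,(\mathrm e^{-t_\nu}\varepsilon_\nu^2-1).$$

By the theorems of Donsker and Skorokhod, we can realize these samples so that $(2m)^{-1/2}\sum_{\nu\le ms}(\varepsilon_\nu^2-1)$ converges uniformly, almost surely, to a Brownian motion $\beta$. Take $b$ independent of them, and let $\sigma_n\to\sigma$. Taylor's formula, (9), and approximation of $b$ by step functions give, in probability,

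$$\mathscr L_n(\sigma_n)\to\mathscr L=\exp\Big\{r\sigma\int_0^1b\,\mathrm d\beta-\frac{r^2\sigma^2}2\int_0^1b^2\,\mathrm ds\Big\},\qquad\mathscr S_n(\sigma_n)\to\partial_\sigma\log\mathscr L.$$

By Scheffé's lemma, $\mathscr L_n\to\mathscr L$ in $L^1$. By (9), $E\{\mathscr L_n\mathscr S_n^4\}$ is bounded. The Cauchy–Schwarz inequality then shows that $\mathscr L_n\mathscr S_n^2$ and $\mathscr L_n\mathscr S_n$ are uniformly integrable.

Let $\pi_n=E_b\mathscr L_n$ and $\pi_\infty=E_b\mathscr L>0$, where $E_b$ integrates out $b$. Then $\pi_n\to\pi_\infty$ and $\partial_\sigma\pi_n\to\partial_\sigma\pi_\infty$ in $L^1$. Moreover $(\partial_\sigma\pi_n)^2/\pi_n\le E_b\{\mathscr L_n\mathscr S_n^2\}$, which is uniformly integrable. Therefore

$$\sqrt{\pi_n}(\sigma_n)\to\sqrt{\pi_\infty}(\sigma),\qquad\partial_\sigma\sqrt{\pi_n}(\sigma_n)\to\partial_\sigma\sqrt{\pi_\infty}(\sigma)\quad\text{in }L^2.\tag{10}$$

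(b) The density $\pi_\infty$ is that of the observation $r\sigma b_s\,\mathrm ds+\mathrm d\beta_s$. Its sine coefficients are independent $\mathbf N(0,V_j(\sigma^2))$ variables. This proves (8) in case (F).

In case (M), let $\pi_{i,n}=\pi_n(\sqrt{\theta_{i,n}})$. By (10), $(\sqrt{\pi_{1,n}}-\sqrt{\pi_{0,n}})/h_n$ converges in $L^2$ to $\sigma\partial_\sigma\sqrt{\pi_\infty}$. The squared norm of this limit is a quarter of the Fisher information for $\log\sigma$, namely $\Gamma_\infty(r)/2$. For $x,x'>0$,

$$0\le\alpha x+(1-\alpha)x'-x^\alpha x'^{\,1-\alpha}\le(\sqrt x-\sqrt{x'})^2,$$

and the middle term is equivalent to $2\alpha(1-\alpha)(\sqrt x-\sqrt{x'})^2$ as $x/x'\to1$. Dominated convergence gives $(1-H^l)/h_n^2\to\alpha(1-\alpha)\Gamma_\infty(r)$, which is (8).

(c) The $k$ revealed increments of $\xi$ are independent $\mathbf N(-\kappa g_n/k,\theta_{i,n}/k)$ variables. The weighted geometric mean of their two joint laws is the same Gaussian law with $\tau_n$ in place of $\theta_{i,n}$, multiplied by

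$$\big(\theta_{0,n}^{1-\alpha}\theta_{1,n}^\alpha/\bar\theta_n\big)^{k/2}\ge\mathrm e^{-kh_n^2/4}.$$

The last inequality is Hoeffding's lemma. Under this Gaussian law, $\max_l|z_l|\to0$ in probability, so (8) gives $\prod_lH^l\to\mathrm e^{-\mathscr E(r)}$ in probability. Also $\xi_1\sim\mathbf N(-\kappa g_n,\tau_n)$. Integrating over $|\xi_1-\mu_n|\le1$ completes the proof. □

### 2.4. A spectral statistic

Let $e_j(s)=\sqrt2\cos(\pi js)$ and $s_\nu=(\nu-\frac12)/m$. In cell $l$, compute

$$\hat y_l=\Big(\frac1m\sum_\nu x_{l\nu}^2\Big)^{1/(2q)},\qquad\hat r_l=\frac{\sqrt2qm}{\hat y_l\sqrt n},$$

$$\hat\zeta_{lj}=\frac1{\sqrt{2m}}\sum_\nu e_j(s_\nu)\frac{x_{l\nu}^2}{\hat y_l^{2q}}+\frac{\sqrt2q\kappa m^{3/2}}n\int_0^1se_j(s)\,\mathrm ds.$$

Writing $\varphi_V$ for the $\mathbf N(0,V)$ density, define

$$S_J=\sum_{l=1}^k\sum_{j=1}^J\log\frac{\varphi_{V_j(\theta_{1,n},\hat r_l)}}{\varphi_{V_j(\theta_{0,n},\hat r_l)}}(\hat\zeta_{lj}).$$

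This statistic does not use the value of $y$.

**Lemma 4.** *Fix $J$. Along a regular sequence, and under $\vartheta_n$ of type $i$, the pair $(S_J,\xi_1)$ converges in law to a pair $(S,\Xi)$ such that*

$$E\,\mathrm e^{w_iS+t\Xi}=\exp\{-\mathscr E_J(r)-\kappa gt+\tau_{i,J}(r)t^2/2\},\qquad t\in\mathbb R.\tag{11}$$

*Here $\tau_{i,J}(r)\to\tau$ as $\min(J,|r|)\to\infty$.*

**Proof.** (a) In this proof, $\mathrm O(m^{-1/2})$ refers to every $L^p$ norm, uniformly in $l$. Put $r_l'=r_nf'(z_l)/(2q)$. These variables are bounded and determined by the preceding cells. Moreover $\max_l|r_l'-r_n|$ is of order $\sqrt{k/m}$ in every $L^p$. By (7),

$$\frac{x_{l\nu}^2}{y^{2q}\mathrm e^{f(z_l)}}=\varepsilon_{l\nu}^2\Big(1+\sqrt{2/m}\;r_l'\,\bar\omega^l_\nu+R_{l\nu}\Big),\qquad|R_{l\nu}|\le\text{const}\cdot\frac{\|\omega^l\|_\infty^2}m,$$

where $\bar\omega^l_\nu$ is the mean of $\omega^l$ over the $\nu$th interval.

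The average of the left side over $\nu$ is $1+\mathrm O(m^{-1/2})$. It lies between two constant multiples of $m^{-1}\sum_\nu\varepsilon_{l\nu}^2$, so each of its positive and negative moments is bounded for large $n$. Hence $\hat r_l=r_l'+\mathrm O(m^{-1/2})$ on $\{|z_l|\le1/2\}$. Since $\sum_\nu e_j(s_\nu)=0$, we also get $\hat\zeta_{lj}=\zeta_{lj}+\mathrm O(m^{-1/2})$, where

$$\zeta_{lj}=r_l'\sqrt{\vartheta_n}\int_0^1e_jW^l\,\mathrm ds+\frac1{\sqrt{2m}}\sum_\nu e_j(s_\nu)(\varepsilon_{l\nu}^2-1).$$

Indeed, the correction in $\hat\zeta_{lj}$ cancels the drift of $\omega^l$ up to a bounded multiple of $(r_l'-r_n)/\sqrt k$.

Each summand of $S_J$ is affine in $\hat\zeta_{lj}^2$. Its two coefficients, and their derivatives in $\hat r_l$, are bounded by a constant times $h_n$. Replacing $(\hat r_l,\hat\zeta_{lj})$ by $(r_l',\zeta_{lj})$ therefore changes $S_J$ by

$$\mathrm O_P(kh_n/\sqrt m)=\mathrm O_P(\sqrt{k/m})=\mathrm o_P(1).$$

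We make this replacement. Integration by parts gives

$$\int_0^1e_jW^l\,\mathrm ds=-\frac1{\pi j}\int_0^1\sqrt2\sin(\pi js)\,\mathrm dW^l_s.$$

Given the preceding cells, the $\zeta_{lj}$ are thus centred and uncorrelated, with variances exactly $V_j(\vartheta_n,r_l')$. Their fourth cumulants are $\mathrm O(1/m)$.

(b) In case (M), the contribution of a cell to $S_J$ has conditional mean $(2i-1)h_n^2\Gamma_J(r_l')+\mathrm o(h_n^2)$ and conditional variance $2h_n^2\Gamma_J(r_l')+\mathrm o(h_n^2)$. Its fourth moment is $\mathrm O(h_n^4)$, and it is conditionally uncorrelated with $W^l_1$. The martingale central limit theorem yields independent limits

$$S\sim\mathbf N\big((2i-1)\Gamma_J(r),\,2\Gamma_J(r)\big),\qquad\Xi\sim\mathbf N(-\kappa g,\theta_0).$$

This gives (11) with $\tau_{i,J}=\tau$.

(c) In case (F) there is one cell. In the limit, its coefficients are $\zeta_j=-\rho_j\eta_j+\chi_j$, where $\rho_j=r/(\pi j)$ and the variables $\eta_j\sim\mathbf N(0,\theta_i)$, $\chi_j\sim\mathbf N(0,1)$ are all independent. Also $\Xi+\kappa g=\sum_j\gamma_j\eta_j$, where the $\gamma_j$ are the sine coefficients of the constant 1, so that $\sum\gamma_j^2=1$.

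We have $E\,\mathrm e^{w_iS}=\mathrm e^{-\mathscr E_J(r)}$. After tilting by $\mathrm e^{w_iS}$, the pairs $(\eta_j,\zeta_j)$ remain independent, centred and Gaussian, and the law of $\eta_j$ given $\zeta_j$ is unchanged. The variance of $\eta_j$ is still $\theta_i$ for $j>J$. For $j\le J$ it becomes

$$\frac{\theta_i}{V_j(\theta_i)}+\frac{\rho_j^2\theta_i^2}{V_j(\theta_i)^2}\,\frac{V_j(\theta_0)V_j(\theta_1)}{V_j(\bar\theta)}.$$

These variances are uniformly bounded and tend to $\theta_0\theta_1/\bar\theta=\tau$ as $|\rho_j|\to\infty$. Their average with weights $\gamma_j^2$ is $\tau_{i,J}(r)$, and the lemma follows. □

### 2.5. Blocks on which the volatility is low

For $L>0$, an *$L$-block* is a block with $m=\lfloor LN^2k\rfloor$, so that $N\Delta\to L$. If $y_n/\sqrt N\to u>0$, it is regular, with

$$r=\sqrt2qL/u,\qquad g=u\sqrt L.\tag{12}$$

Regularity fails for $u=0$, where $Y$ may hit zero inside the block. The next lemma covers that case.

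We use the following observation. If $\hat y$ is computed like $\hat y_l$ from any $m'$ consecutive increments, then by the intermediate value theorem

$$\hat y=Y_{t'}\,(\chi^2_{m'}/m')^{1/(2q)}\tag{13}$$

for some time $t'$ in the window used and a chi-square variable $\chi^2_{m'}$.

**Lemma 5.** *Fix $L,\delta'>0$. There are $\eta>0$ and tests $\Psi_n\in\{0,1\}$, based on an $L$-block, with the following property. If $y_n/\sqrt N\to u\in[0,\eta]$ and $\vartheta_n$ is of type $i$, then $\limsup\mathbf P_{\vartheta_n}\{\Psi_n\ne i\}\le\delta'$.*

**Proof.** By (5), choose $L'$ and $J'$ with $\exp\{-\mathscr E_{J'}(\sqrt2qL')\}\le\delta'$, and put $\eta=L/(3L')$. Let $t_*\sim\Delta/2$ be a sampling time. Compute $\hat y$ from the $\lfloor n^{1/3}\rfloor$ increments preceding $t_*$, which span a time $\mathrm o(\Delta)$.

By Lemma 1(i), (ii) and (13), the variables $1/(\sqrt N\,Y_{t_*})$ are tight, and $\hat y/Y_{t_*}\to1$ and $Y_{t_*}/\sqrt N\to u$ in probability.

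Start a new block at $t_*$, with cell size $\tilde m=\lceil L'\hat y\sqrt n\rceil$ and duration $\tilde\Delta=k\tilde m/n$. In probability,

$$\frac{\tilde m}k\ge L'\hat yN^{3/2}\to\infty,\qquad\frac{\tilde m}{Y_{t_*}\sqrt n}\to L',\qquad N\tilde\Delta\to L'u\le\frac L3.$$

With probability tending to 1, the new block fits inside the $L$-block. When it does, let $\Psi_n=1\{S_{J'}>0\}$, computed on the new block. Otherwise let $\Psi_n=0$.

The pair $(Y_{t_*},\tilde m)$ satisfies (6) in probability, with $r=\sqrt2qL'$. Condition on the past at $t_*$ and apply Lemma 4 along almost surely convergent subsequences. By (11) with $t=0$ and Markov's inequality, the limiting error is at most $P\{w_iS\ge0\}\le\delta'$. □

## 3. From blocks to paths

### 3.1. A lower bound for the Hellinger transform

**Proposition 2.** *We have $\liminf N^{-1}\log H_n(\alpha)\ge-\Lambda(\alpha)$.*

**Proof.** Take $\phi$ as in Lemma 2(iii), extended as a positive $C^1$ function to $(0,2]$. The function $e=\sqrt\phi\,(\dot\phi+\kappa\phi)$ is bounded and uniformly continuous. Fix $L$. For large $n$, put $t_0=(y_0/\sqrt N)^{3/2}$, so that $\sqrt N\phi(t_0)=y_0$. Define

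$$m_j=\lceil L\sqrt{nN}\,\phi(t_j)\rceil,\qquad\Delta_j=km_j/n,\qquad t_{j+1}=t_j+\Delta_j,$$

stopping once $t_j\ge t_0+1$. Block $j$ starts at observation time $t_j-t_0$ and has cell size $m_j$. We reveal $Y$ at the ends of all blocks, and we complete the last block with observations beyond time 1. Both operations decrease the Hellinger transform.

Uniformly in $j$,

$$m_j/k\ge Ly_0N^{3/2},\qquad\Delta_j\sim L\phi(t_j)/N,\qquad\Delta_j/t_j=\mathrm O(N^{-3/4}).$$

Hence $\phi(t)/\phi(t_j)\to1$ on $[t_j,t_{j+1}]$, and $\Delta_{j+1}/\Delta_j\to1$.

Let $\mathscr W_0=\{y_0\}$, and let $\mathscr W_{j+1}$ be the interval with centre $\sqrt N\phi(t_{j+1})$ and radius $\sqrt{\Delta_j}$. Uniformly over $j$ and $y\in\mathscr W_j$, we have $y\sim\sqrt N\phi(t_j)$. Block $j$ started at $y$ therefore satisfies

$$r_n=\sqrt2qL+\mathrm o(1),\qquad g_n=\sqrt L\,\phi(t_j)^{3/2}+\mathrm o(1).$$

It ends in $\mathscr W_{j+1}$ exactly when $|\xi_1-\mu_n|\le1$, where $\mu_n=(\sqrt N\phi(t_{j+1})-y)/\sqrt{\Delta_j}$. By the mean value theorem,

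$$|\mu_n+\kappa g_n|\le\sqrt L\,|e(t_j)|+1+\mathrm o(1).$$

Lemma 3 applies uniformly, by a subsequence argument. The Hellinger mass of the transition from $y$ into $\mathscr W_{j+1}$ is thus, for large $n$, at least

$$\frac{c_*}2\exp\Big\{-\mathscr E(\sqrt2qL)-\frac{(\sqrt L|e(t_j)|+2)^2}{2\tau}\Big\}\ge\exp\Big\{-L\Big(c+\frac{e(t_j)^2}{2\tau}+\delta_L\Big)\Big\},$$

where $\delta_L\to0$ as $L\to\infty$, by (5). Multiply these bounds and use $L\sim N\int_{t_j}^{t_{j+1}}\mathrm dt/\phi$. We obtain

$$\liminf N^{-1}\log H_n(\alpha)\ge-I(\phi)-\delta_L\int_0^1\frac{\mathrm dt}\phi.$$

Let $L\to\infty$ and minimize over $\phi$. □

### 3.2. A matching exponential inequality

**Lemma 6.** *Fix $K,M,\delta>0$. There are $L$ and statistics $G_n$ of an $L$-block with the following property. For $i=0,1$, every $\vartheta_n$ of type $i$ and all large $n$,*

$$\mathbf E_{\vartheta_n}\exp\{w_iG_n+p\sqrt N(Y_\Delta-y)\}\le\exp\big\{N\Delta\big(\mathscr H_M(y/\sqrt N,p)+\delta\big)\big\}$$

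*for all starting points $y\in(0,K\sqrt N]$ and all $|p|\le K$.*

**Proof.** (a) We choose the constants in order. By (5) and Lemma 4, there are $L\ge4\delta^{-1}\log3$ and $J_0$ such that, for $0<u\le K$, $r=\sqrt2qL/u$ and $J\ge J_0$,

$$\mathscr E(r)\ge L\Big(M\wedge\frac cu-\frac\delta8\Big),\qquad\frac{K^2}2|\tau_{i,J}(r)-\tau|\le\frac\delta4.$$

By Lemma 1(i), the variables $\exp\{p\sqrt N(Y_\Delta-y)\}$ are bounded in $L^2$ by some $K_1$, for large $n$. Let $b_*>0$ be the minimum of $\mathrm e^{L\mathscr H_M}$ on $[0,K]\times[-K,K]$. Choose $R$, and then $\delta'$, so that

$$K_1\big(\mathrm e^{-R\min(\alpha,1-\alpha)}+\mathrm e^R\sqrt{\delta'}\big)\le b_*.$$

Take $\eta$ and $\Psi_n$ from Lemma 5. Finally, choose $J\ge J_0$ with $\mathscr E_J(r)\ge\mathscr E(r)-L\delta/8$ for $\eta/3\le u\le K$. Set

$$G_n=\begin{cases}R(2\Psi_n-1)&\text{if }\hat y_1\le\eta\sqrt N/2,\\ (S_J\wedge R)\vee(-R)&\text{otherwise.}\end{cases}$$

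(b) By compactness it suffices to treat $y_n/\sqrt N\to u$ and $p_n\to p$. By (13) and Lemma 1(i), $\hat y_1/\sqrt N\to u$ in probability. So the first branch contributes $\mathrm o(1)$ to the expectation if $u>\eta$, and the second contributes $\mathrm o(1)$ if $u<\eta/3$.

If $u\le\eta$, the first branch contributes at most $b_*+\mathrm o(1)$, by Lemma 5 and the Cauchy–Schwarz inequality.

If $u\ge\eta/3$, Lemma 4 and uniform integrability let us pass to the limit in the second branch. Truncation increases $\mathrm e^{w_iS}$ by at most $\mathrm e^{-|w_i|R}$. By (12) and (11) with $t=p\sqrt L$, the contribution is at most $\mathrm e^{L(\mathscr H_M(u,p)+\delta/2)}+b_*+\mathrm o(1)$.

In all cases, the upper limit of the expectation is at most

$$3\mathrm e^{L(\mathscr H_M(u,p)+\delta/2)}\le\mathrm e^{L(\mathscr H_M(u,p)+3\delta/4)}.$$

Since $N\Delta\to L$, the lemma follows. □

**Proposition 3.** *Let $\mathscr K_0,\mathscr K_1\subset\mathscr C_+$ be compact and let $\Lambda_i<\inf_{\mathscr K_i}I$. There are statistics $T_n=T_n(X^n)$ such that, for $i=0,1$, every $\vartheta_n$ of type $i$ and all large $n$,*

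$$\mathbf E_{\vartheta_n}\{\mathrm e^{w_iT_n};\,U\in\mathscr K_i\}\le\mathrm e^{-N\Lambda_i}.$$

**Proof.** By Lemma 2(i) and compactness, there are $M$, $\delta>0$ and finitely many functions $p$ such that the sets $\{\Phi_{p,M}>\Lambda_i+2\delta\}$ cover $\mathscr K_i$, for $i=0,1$. Let $K$ bound these functions and all paths in $\mathscr K_0\cup\mathscr K_1$.

Apply Lemma 6, and let $T_n$ be the sum of $G_n$ over the complete consecutive $L$-blocks in $[0,1]$. For each $p$, put

$$\Sigma_n=\sum_j\big\{p(j\Delta)(U_{(j+1)\Delta}-U_{j\Delta})-\Delta\,\mathscr H_M(U_{j\Delta},p(j\Delta))\big\},$$

the sum being over the same blocks. Conditioning successively on the blocks gives

$$\mathbf E_{\vartheta_n}\Big\{\mathrm e^{w_iT_n+N\Sigma_n};\ \max_jU_{j\Delta}\le K\Big\}\le\mathrm e^{N\delta}.$$

Summation by parts, equicontinuity and $U_0\to0$ show that $\Sigma_n=\Phi_{p,M}(U)+\mathrm o(1)$, uniformly on $\{U\in\mathscr K_i\}$. Each set of the cover therefore contributes at most $\mathrm e^{-N(\Lambda_i+\delta+\mathrm o(1))}$. □

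### 3.3. Proof of Theorem 2

(a) Take $\mathscr K$ from Lemma 1(iii), with $R$ large. Apply Proposition 3 with $\mathscr K_0=\mathscr K_1=\mathscr K$ and $\Lambda_0=\Lambda_1<\Lambda(\alpha)$. Split each $P^n_i$ according to whether $U\in\mathscr K$. Since $\alpha w_0+(1-\alpha)w_1=0$, subadditivity of fractional powers and Hölder's inequality give

$$H_n(\alpha)\le\mathrm e^{-N\Lambda_0}+\mathrm e^{-\alpha RN}+\mathrm e^{-(1-\alpha)RN}.$$

With Proposition 2, this shows that $N^{-1}\log H_n(\alpha)\to-\Lambda(\alpha)$, which is (i).

(b) Write $s_i=\sqrt{\theta_{i,n}}$ and $s=\sqrt{\bar\theta_n}$. Eliminating $\alpha$ gives

$$\frac{c_n}{\sqrt{\tau_n}}=\frac{|q|}{\sqrt2}\,\frac{s(s-s_0)(s_1-s)}{s_0s_1(s_0+s_1)}.$$

The substitution $x=s/\sqrt{s_0s_1}$ shows that $\max_\alpha c_n^2/\tau_n=q^2D(h_n)^2/2$. The function $\Lambda$ is smooth on $(0,1)$ and has a unique maximizer $\alpha_*$ there, equal to $1/2$ in case (M). Hence

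$$\alpha_n\to\alpha_*,\qquad\Lambda'(\alpha_*)=0,\qquad N\Lambda(\alpha_*)\sim n^{1/3}C(h_n).$$

Clearly $2\mathbf B_n\le H_n(\alpha_*)$. For the converse, let $Q_n$ be the probability proportional to $(\mathrm dP_0^n)^{\alpha_*}(\mathrm dP_1^n)^{1-\alpha_*}$, and let $\ell_n=\log(\mathrm dP_0^n/\mathrm dP_1^n)$. For small $t$,

$$N^{-1}\log E_{Q_n}\mathrm e^{t\ell_n}\to\Lambda(\alpha_*)-\Lambda(\alpha_*+t)=\mathrm o(t).$$

Markov's inequality gives $\ell_n/N\to0$ in $Q_n$-probability. For every $\delta>0$,

$$2\mathbf B_n\ge\mathrm e^{-N\delta}H_n(\alpha_*)\,Q_n\{|\ell_n|\le N\delta\},$$

and (ii) follows.

(c) Take $\alpha=\alpha_*$. Let $\mathscr F$ be the complement of an open ball around $(c\tau)^{1/3}\psi_\kappa$. By Lemma 2(ii), $\inf_{\mathscr F}I>\Lambda(\alpha)$. We can therefore choose $\Lambda_0<\inf_{\mathscr F}I$ and $\Lambda_1<\Lambda(\alpha)$ with

$$\bar\Lambda:=\alpha\Lambda_0+(1-\alpha)\Lambda_1>\Lambda(\alpha).$$

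Take $\mathscr K$ from Lemma 1(iii) with $R=\bar\Lambda$. Apply Proposition 3 with $\mathscr K_0=\mathscr K\cap\mathscr F$ and $\mathscr K_1=\mathscr K$, and put $t=N(\Lambda_1-\Lambda_0)$.

On the region where the likelihood ratio test decides 1, we have $P_0^n\le P_1^n$. Consequently,

$$\mathbf P_{\theta_{0,n}}\{\text{error},\,U\in\mathscr F\}\le\mathbf P_{\theta_{0,n}}\{T_n>t,\,U\in\mathscr F\}+\mathbf P_{\theta_{1,n}}\{T_n\le t\}\le4\mathrm e^{-N\bar\Lambda}.$$

By (b), this is $\mathrm o(\mathbf B_n)$. Exchanging the hypotheses treats the other error. Since $N^{3/2}c\tau\sim\sqrt n\,c_n(\alpha_n)\tau_n(\alpha_n)$, we obtain (iii). □

### 3.4. Proof of Theorem 1

(a) Choose two points of $\Theta$ at logarithmic distance $2h_n'$, with $h_n'>h_n$ and $h_n'\sim h_n$. Selecting the point nearer to an estimator, on the logarithmic scale, gives a test. Hence $\mathbf R_n(h_n)\ge\mathbf B_n$, and Theorem 2(ii) gives the lower bound on the risk.

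(b) Fix $\delta\in(0,1)$. We claim that the following holds for all small enough $\gamma\in(0,1/2)$. Let $\theta'<\theta''$ in $\Theta$ be such that $h=\frac12\log(\theta''/\theta')$ satisfies $nh^4\ge1/\gamma$. Then there is a test between them whose error probability is at most

$$\exp\{-(1-\delta)n^{1/3}C(h)\},\tag{14}$$

under every $\vartheta\in\Theta$ within logarithmic distance $\gamma h$ of the hypothesis concerned.

Otherwise there are counterexamples with $\gamma\to0$, and a subsequence of them falls under (F) or (M). Take $T_n$ as in Section 3.3(a), with $\alpha=\alpha_*$ and $\Lambda_0>(1-\delta)\Lambda(\alpha_*)$. The test $1\{T_n>0\}$ has error at most $\mathrm e^{-N\Lambda_0}+\mathrm e^{-NR}$, for large $n$, along every sequence of type 0 or 1. With $R\ge\Lambda_0$, this is a contradiction.

(c) Consider the net of points $\theta_-\mathrm e^{j\gamma h_n/2}$ in $\Theta$. Apply the test (14) to each pair at logarithmic distance at least $2(1-\gamma)h_n$, and retain the points that lose no test. The retained set has logarithmic diameter less than $2(1-\gamma)h_n$. Let $\hat\theta$ be the geometric mean of its extreme points, or $\theta_-$ if it is empty.

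Given the true $\theta$, fix a net point within logarithmic distance $\gamma h_n/2$ of it. If this point is retained, then $|\log(\hat\theta/\theta)|\le h_n$. The probability that it is not retained is at most

$$2\sum_{j\ge0}\exp\big\{-(1-\delta)n^{1/3}C\big((1-\gamma+j\gamma/4)h_n\big)\big\},$$

where the argument of $C$ is restricted to $(0,\frac12\log(\theta_+/\theta_-)]$.

On this range $C(h)/h^{4/3}$ is bounded above and below, and $nh_n^4\to\infty$. The sum is thus at most a constant times its first term. Finally, $C((1-\gamma)h)/C(h)\to1$ uniformly on the range as $\gamma\to0$. Letting $n\to\infty$, then $\gamma\to0$, then $\delta\to0$ completes the proof. □

### 3.5. Proof of Proposition 1

Take $k=1$, $m=\lfloor L\sqrt n\rfloor$ and $\xi_s=\Delta^{-1/2}\log(v_{s\Delta}/v_0)$. Up to $\mathrm o(1)$ in total variation, a block has the form (7), with $\kappa=0$, $f(z)=2z$ near 0, $\lambda_n=\sqrt{m/n}$, and $y^q$ replaced by the initial volatility.

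The proofs of Lemmas 3 and 4 apply with $q=1$ and $r_n=\sqrt2m/\sqrt n\to r=\sqrt2L$, provided $\hat r_1$ is replaced by the known number $r_n$. The statistic $S_J$ is then scale invariant, so its values on successive blocks are independent and identically distributed.

There are $(1+\mathrm o(1))\sqrt n/L$ blocks. If the volatility is revealed at their ends, each has Hellinger mass at least a constant times $\mathrm e^{-\mathscr E(r)}$, by Lemma 3. The constant does not depend on $L$.

Conversely, take $J$ and $R$ large and let $G=(S_J\wedge R)\vee(-R)$. Lemma 4 gives $\mathbf E_{\theta_i}\mathrm e^{w_iG}\le2\mathrm e^{-\mathscr E(r)}$ for large $n$. By Hölder's inequality,

$$H_n(\alpha)\le\big(2\mathrm e^{-\mathscr E(r)}\big)^{\lfloor n/m\rfloor}.$$

Letting $L\to\infty$ and using (5), we find, in the notation of Section 3.3(b),

$$-n^{-1/2}\log H_n(\alpha)\to c(\alpha)=\frac{(s-s_0)(s_1-s)}{\sqrt2\,(s_0+s_1)}.$$

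The maximum is attained at $s=(s_0+s_1)/2$. The tilting argument of Section 3.3(b) identifies it as the exponent of $\mathbf B_n$. □

## Appendix A

### A.1. Proof of Lemma 1

We use the exponential inequality for continuous local martingales: the probability of reaching $x$ from 0 while the bracket is at most $v$ is bounded by $\mathrm e^{-x^2/(2v)}$.

(i) Put $\bar y=y+x\sqrt t$, and stop when $|Y-y|$ first equals $x\sqrt t$. If this happens by time $t$, then at that moment $|Z-y^2|\ge x\bar y\sqrt t/2$. For large $x$, the drift of $Z$ has contributed at most

$$(a_++2\kappa\bar y^2)t\le\bar y\sqrt t\,(a_+/x+2\kappa g_0+2\kappa xt)\le x\bar y\sqrt t/4.$$

The martingale part has therefore moved by at least $x\bar y\sqrt t/4$, with bracket at most $4\theta_+\bar y^2t$. This gives the bound.

(ii) The Laplace transform of the square-root diffusion satisfies, for every starting point,

$$\mathbf E_\theta\,\mathrm e^{-\lambda Z_t}\le\Big(1+2\theta\lambda\int_0^t\mathrm e^{-2\kappa s}\,\mathrm ds\Big)^{-a(\theta)/(2\theta)}.$$

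Take $\lambda=1/(\delta t)$. Markov's inequality shows that $\mathbf P_\theta\{Z_t\le\delta t\}\to0$ uniformly as $\delta\to0$.

(iii) Until $U^2=Z/N$ reaches $K$, its drift is bounded and at most $a_+/N$, and its bracket grows at rate at most $4\theta_+K/N$. For large $n$ it follows that

$$\mathbf P_\theta\{\sup U^2\ge K\}\le\mathrm e^{-KN/(32\theta_+)}.$$

Consider the martingale part stopped at that time. The probability that some dyadic increment of some generation $j$ exceeds $K'2^{-j/4}$ in absolute value is at most

$$\sum_{j\ge0}2^{j+1}\exp\{-K'^2\,2^{j/2}N/(8\theta_+K)\}.$$

Choose $K$ and then $K'$ large. Outside an event of probability $\mathrm e^{-RN}$, the path $U^2$ lies in a fixed Hölder ball of order $1/4$. The square roots of the non-negative functions in that ball form a compact set. □

### A.2. Proof of Lemma 2

(i) If the supremum is finite at $\phi$, then the linear form

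$$p\mapsto p(1)\phi(1)-\int_0^1\dot p\,\phi\,\mathrm dt+\kappa\int_0^1p\,\phi\,\mathrm dt$$

is bounded on $L^2$. By the Riesz representation theorem, $\phi$ has a square integrable derivative and $\phi(0)=0$. For such $\phi$,

$$\Phi_{p,M}(\phi)=\int_0^1\Big\{p(\dot\phi+\kappa\phi)-\frac{\tau p^2}2+M\wedge\frac c\phi\Big\}\,\mathrm dt,$$

and the supremum of this expression is $I(\phi)$.

(ii) By (i), $I$ is lower semicontinuous. Since $\phi(0)=0$ and $\kappa\ge0$, we have $\int(\dot\phi+\kappa\phi)^2\ge\int\dot\phi^2$, so the level sets are compact. The functional is strictly convex and is finite at $t^{2/3}$. It therefore has a unique minimizer.

Now let $\kappa=0$, and let $\psi$ have maximum $R$. Then

$$\frac{\dot\psi^2}2+\frac1\psi\ge|\dot\psi|\sqrt{2\Big(\frac1\psi-\frac1R\Big)}+\frac1R.$$

The integral in (3) is thus at least $\pi\sqrt{R/2}+1/R$. This has minimum $\frac32\pi^{2/3}$, at $R=2\pi^{-2/3}$. The path (4) increases to this value of $R$ and satisfies $\dot\psi^2/2=1/\psi-1/R$, so it attains the bound.

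(iii) Let $I(\phi)<\infty$. Define $\phi_\delta(t)=t^{2/3}$ for $t\le\delta$, and $\phi_\delta(t)=\delta^{2/3}+\phi(t-\delta)$ for $t>\delta$. Then $\limsup_{\delta\to0}I(\phi_\delta)\le I(\phi)$.

On $[\delta/2,1]$ the path $\phi_\delta$ is bounded away from zero. We can approximate it there in $H^1$ by positive $C^1$ functions that agree with it near $\delta/2$, and this changes $I$ arbitrarily little. □
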